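\documentclass{article}
\usepackage{amsmath,amsfonts,amssymb}

\newtheorem{theorem}{Theorem}
\newtheorem{corollary}[theorem]{Corollary}
\newtheorem{definition}[theorem]{Definition}
\newtheorem{lemma}[theorem]{Lemma}
\newtheorem{proposition}[theorem]{Proposition}
\newtheorem{remark}[theorem]{Remark}
\newenvironment{proof}[1][Proof]{\noindent\textbf{#1.} }{\ \rule{0.5em}{0.5em}\medskip}

\newcommand{\R}{\mathbb{R}}
\newcommand{\Z}{\mathbb{Z}}
\newcommand{\A}{\mathbb{A}}
\newcommand{\W}{\mathbb{W}}
\newcommand{\PP}{\mathbb{P}}
\newcommand{\E}{\widehat{E}}
\newcommand{\ha}{\widehat{a}}
\newcommand{\oo}{\mathfrak{o}}
\newcommand{\bu}{\mathbf{u}}
\newcommand{\bX}{\mathbf{X}}
\newcommand{\bxi}{\boldsymbol{\xi}}
\DeclareMathOperator{\tr}{tr}
\DeclareMathOperator{\val}{val}
\DeclareMathOperator{\Leb}{Leb}
\DeclareMathOperator{\sign}{sign}
\DeclareMathOperator{\osc}{osc}

\begin{document}

\title{\textbf{Dependence of the Optimal Cost of a G-SDE on Its Control Delays, with an Application in Economics}}
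\author{Claude}
\date{Autonomous unpublished manuscript}
\maketitle

\begin{abstract}
We study the optimal worst-case cost of a stochastic differential equation driven by G-Brownian motion, with $k$ constant delays in the state and in the control. The coefficients are bounded, uniformly continuous and Lipschitz in the state, and the diffusion is uncontrolled. The controls are all progressively measurable processes with values in a compact set. We prove that the optimal costs converge along a convergent sequence of delay vectors $\tau^j$ if, for every $m\in\Z^k$, the sign of $m\cdot\tau^j$ is eventually constant. If the volatility is uncertain and the horizon exceeds twice the largest limiting delay, this condition is also necessary for convergence in all such problems. When the delays tend to zero, the limit solves an Isaacs equation whose Hamiltonian is the value of a mean-payoff game on an ordered lattice. In a growth model with a particular uncertainty set and two vanishing incommensurate lags, the limit is given by Onsager's formula for the Ising model.
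\end{abstract}

\section{Introduction}\label{sec:1}

The delays in a control model are never known exactly, and short ones are usually neglected. One therefore needs to know how the optimal cost depends on them. For deterministic systems, Bonalli, H\'eriss\'e and Tr\'elat \cite{BHT} proved continuity with respect to the delays under structural assumptions. When current and delayed controls are coupled nonlinearly, the arithmetic of the delays matters. This is seen in the relaxation theory of Rosenblueth, Vinter, Warga and Zhu \cite{RV,WZ,RWZ}, which treats fixed delays. A similar sensitivity to rational relations is known for the spectra of difference equations \cite{AH}.

Peng's G-expectation \cite{Peng} describes uncertainty about the volatility. Relaxed controls were introduced in this framework by Redjil and Choutri \cite{RC}. Kebiri and Elgroud \cite{KE} considered G-stochastic differential delay equations (G-SDDEs) with one delay in the state and in the control, where the control also acts on the quadratic variation term. Dolinsky and Zouari \cite{DZ} showed that a vanishing delay in the information can change the limit of a superhedging problem.

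In this paper we take the system of \cite{KE} with any finite number of delays $\tau=(\tau_1,\dots,\tau_k)\in(0,\infty)^k$:
\begin{equation}\label{1.1}
dX(s)=b(s,\bX(s),\bu(s))\,ds+\gamma(s,\bX(s),\bu(s))\,d\langle B\rangle_s+\sigma(s,\bX(s))\,dB_s .
\end{equation}
Here $\bu(s)=(u(s),u(s-\tau_1),\dots,u(s-\tau_k))$, and $\bX(s)$ is defined in the same way. The optimal cost is
\begin{equation}\label{1.2}
V(\tau)=\inf_{u}\E\left[\int_0^T\mathcal L(s,\bX(s),\bu(s))\,ds+\Psi(X(T))\right].
\end{equation}
The data satisfy the boundedness and Lipschitz assumptions $(A_1)$, $(A_2)$ below, and the control is constant before time $0$. We need neither convexity nor nondegeneracy. The infimum is over all progressively measurable controls, which may therefore react to the current volatility. We make no claim about the smaller class of quasi-continuous controls.

Our results are the following.
\begin{enumerate}
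\item Let $\tau^j\to\tau^\infty\in[0,\infty)^k$. If $\sign(m\cdot\tau^j)$ is eventually constant for each $m\in\Z^k$, then $V(\tau^j)$ converges. If the volatility is uncertain and $T>2\max_i\tau_i^\infty$, then no other sequence gives convergence for all data (Theorem \ref{main}). In particular $V$ is continuous at rationally independent delays, and it can jump from one side of a rational hyperplane to the other.
\item If moreover $\tau^\infty=0$, the limit is the viscosity solution of an Isaacs equation (Theorem \ref{small}). Its Hamiltonian is a minimum over stationary random fields on a lattice that is ordered by the limiting signs. The adversary predicts the field from its past.
\item In a growth model with a suitable uncertainty set, this Hamiltonian is the free energy of a lattice spin system (Proposition \ref{growth}). The model also shows that, for our class of controls, the equality of the strict and relaxed infima stated in \cite{KE} can fail, already with one delay.
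\end{enumerate}
For $\tau^\infty\neq0$ we prove convergence but give no formula for the limit.

Several of our tools are borrowed. We cut time into Rokhlin towers \cite{KW} and play a finite game along each tower. Mean-payoff games go back to \cite{EM}, and effective Hamiltonians for singularly perturbed games are studied in \cite{AB}. Prediction from the past of an ordered lattice comes from \cite{HL}, and the topology on orders from \cite{Sikora}. The proof of Proposition \ref{vp} adapts the independent-block proof of the variational principle in statistical mechanics \cite{Ruelle}. Hamiltonians that are measurable in time are handled in the spirit of \cite{Ishii,Barles}. The example rests on the link between logarithmic prediction games and entropy \cite{GD}.

The paper is organized as follows. Section \ref{sec:2} formulates the problem and proves a dynamic programming principle. Section \ref{sec:3} introduces order types and the corresponding relaxed controls. Section \ref{sec:4} contains the main theorems, and Section \ref{sec:5} the economic model.

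\section{Preliminaries and formulation of the problem}\label{sec:2}

Fix an initial time $t$. Let $\Omega$ be the space of continuous $\R^d$-valued paths on $[t,\infty)$ that start at $0$. Let $B$ be the canonical process and $(\mathcal F_s)$ its raw filtration. Let $\Sigma$ be a nonempty compact convex set of positive semidefinite $d\times d$ matrices, and put $G(Q)=\frac12\max_{a\in\Sigma}\tr(aQ)$. Let $\mathcal P$ be the set of laws under which $B$ is a martingale and $\langle B\rangle$ is absolutely continuous with density in $\Sigma$. We set
\[
\E[\zeta]=\sup_{\PP\in\mathcal P}E^{\PP}[\zeta].
\]
This extends Peng's G-expectation \cite{DHP,DNS}. We call the maximizing player \emph{nature}. The concatenation of two paths at time $t'$ is written $\omega\otimes_{t'}\omega'$.

\begin{lemma}\label{facts}
\begin{description}
\item[$(i)$] There is a progressively measurable $\Sigma$-valued process $\ha$ such that $d\langle B\rangle_s=\ha_s\,ds$ under every $\PP\in\mathcal P$.
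\item[$(ii)$] If $\zeta$ is Borel, then $\zeta'(\omega)=\E[\zeta(\omega\otimes_{t'}\cdot)]$ is universally measurable and $\E[\zeta]=\E[\zeta']$.
\item[$(iii)$] Let $a$ be progressively measurable and $\Sigma$-valued. Suppose that, for some $\delta>0$, $a_s$ depends only on the path up to time $\max(s-\delta,t)$. Then there is $\PP\in\mathcal P$ such that $\ha=a$, $ds\times\PP$-a.e.
\end{description}
\end{lemma}

\begin{proof}
For $(i)$, take the left derivative of the pathwise quadratic variation \cite{Karandikar,STZ}. Where it does not exist in $\Sigma$, replace it by a fixed element of $\Sigma$. Part $(ii)$ is \cite[Theorem 2.3 and Proposition 3.1]{NvH}. For $(iii)$, take a Brownian motion $W$ and define $\widetilde B=\int a_s(\widetilde B)^{1/2}dW_s$ on successive intervals of length $\delta$. Let $\PP$ be the law of $\widetilde B$.
\end{proof}

Let $\A$ be a compact metric space and fix $u^\circ\in\A$. A \emph{strict control} is a progressively measurable $\A$-valued process. Unless another past is specified, it equals $u^\circ$ before the initial time. The state takes values in $\R^n$ and satisfies $X(t+\theta)=\eta(\theta)$ for $\theta\le0$. The coefficient $\gamma=(\gamma^1,\dots,\gamma^n)$ consists of symmetric $d\times d$ matrices, and the $i$-th component of $\gamma\,d\langle B\rangle$ is $\tr(\gamma^i\ha_s)ds$. We assume:
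\begin{description}
\item[$(A_1)$] The functions $b,\gamma,\sigma,\mathcal L$ are bounded and uniformly continuous. They are Lipschitz in the state variables, uniformly in the other variables.
\item[$(A_2)$] The function $\Psi$ is Lipschitz, and $\eta$ is bounded and uniformly continuous.
\end{description}
Then (\ref{1.1}) has a unique solution under each $\PP\in\mathcal P$. We write $V_\tau(t,\eta)$ for the optimal cost from time $t$, so that $V(\tau)=V_\tau(0,\eta)$. We put $|\tau|=\max_i\tau_i$.

By the \emph{standard estimate} we mean the use of the Burkholder--Davis--Gundy and Gronwall inequalities under each $\PP$. Its constants do not depend on $\PP$, on the control or on the delays. For example, let $\A_i$ be a finite $1/i$-net of $\A$ containing $u^\circ$. Composing the controls with a Borel nearest-point map gives
\begin{equation}\label{net}
\sup_{\tau,t,\eta}\big|V^{\A_i}_\tau(t,\eta)-V_\tau(t,\eta)\big|\longrightarrow0\qquad(i\to\infty).
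\end{equation}

We shall also use an \emph{auxiliary problem} on an interval $[T_0,T_1]\subset[0,T]$. In it, $\A$ is finite and the control acts through a \emph{readout}
\[
w_u(s)=R\big(s,u(s-\delta_0),\dots,u(s-\delta_\ell)\big).
\]
Here $R$ is a Borel map into a finite set $\W$, $\delta_i\ge0$, and $\bar\delta=\max_i\delta_i$. The state has no delay:
\[
dY=b(s,Y,w_u)\,ds+\gamma(s,Y,w_u)\,d\langle B\rangle+\sigma(s,Y)\,dB,\qquad Y(t)=y .
\]
The data satisfy $(A_1)$ and $(A_2)$. Before time $t$, the control equals a given Borel function $\upsilon$. We put
\[
J(t,y,\upsilon;u)=\E\left[\int_t^{T_1}\mathcal L(s,Y,w_u)\,ds+\Psi(Y(T_1))\right],\qquad v(t,y,\upsilon)=\inf_uJ(t,y,\upsilon;u).
\]

\begin{lemma}[Dynamic programming]\label{dpp}
There is a constant $C$, depending only on $\Sigma$, $T$, $\ell$ and the coefficients and costs, such that $|J(t,y,\upsilon;u)-\Psi(y)|\le C\sqrt{T_1-t}$ and
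\begin{equation}\label{lip}
|J(t,y,\upsilon;u)-J(t,y',\upsilon';u)|\le C|y-y'|+C\Leb\{s\in[t-\bar\delta,t):\upsilon(s)\ne\upsilon'(s)\}.
\end{equation}
Moreover, for $t\le t'\le T_1$,
\begin{equation}\label{dp}
v(t,y,\upsilon)=\inf_u\E\left[\int_t^{t'}\mathcal L(s,Y,w_u)\,ds+v\big(t',Y(t'),u|_{<t'}\big)\right].
\end{equation}
\end{lemma}

\begin{proof}
The two bounds follow from the standard estimate.

Consider the Euler schemes that freeze $(s,Y)$, but not the readout, in the coefficients. They are Borel functions of $\omega$ by Lemma \ref{facts}$(i)$. Their mean square errors tend to zero uniformly in $\PP$, in the initial condition and in the control. So along one fast sequence of meshes they converge almost surely in all these cases. This gives $\mathcal F_{t'}$-measurable versions of $Y(t')$ and of the running cost up to $t'$, valid under every $\PP$.

Restart the schemes at $t'$ from this version of $Y(t')$. The upper limit of the resulting costs is a Borel version $\chi$ of the total cost. For every $\omega$, the variable $\chi(\omega\otimes_{t'}\cdot)$ is the running cost up to $t'$ plus a version of the cost of the control $u^\omega=u(\cdot,\omega\otimes_{t'}\cdot)$. Lemma \ref{facts}$(ii)$ gives
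\begin{equation}\label{tower}
J(t,y,\upsilon;u)=\E\left[\int_t^{t'}\mathcal L\,ds+J\big(t',Y(t'),u|_{<t'};u^\omega\big)\right].
\end{equation}
This proves ``$\ge$'' in (\ref{dp}).

Since $\A$ is finite, the right side of (\ref{lip}) at time $t'$ is a separable pseudometric on the pairs $(y,\upsilon)$. Partition these pairs into countably many Borel cells of diameter at most $\varepsilon$. For each cell choose a control that is $\varepsilon$-optimal at one of its points. The cell containing $(Y(t'),u|_{<t'})$ is $\mathcal F_{t'}$-measurable. Follow $u$ until $t'$, and then apply the control of this cell to $B-B_{t'}$. By (\ref{tower}), this proves ``$\le$'' up to $3\varepsilon$.
\end{proof}

\section{Order types and relaxed controls of the G-SDDE}\label{sec:3}

Strict controls may oscillate arbitrarily fast. They can then exploit integer relations between the delays, and the order of the times $s+m\cdot\tau$ decides what each player knows. The next definition records both.

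\begin{definition}[Order type]
For $\tau\in(0,\infty)^k$ and $m\in\Z^k$, let $\oo_\tau(m)=\sign(m\cdot\tau)\in\{-1,0,1\}$. An order type is a pointwise limit $\oo$ of such functions.
\end{definition}

The order types form a compact metrizable space. For $k=2$, each irrational ratio $\tau_1/\tau_2$ gives one order type. Each positive rational ratio gives three: its own and the limits from the two sides. The limits $\tau_1/\tau_2\to0$ and $\tau_1/\tau_2\to\infty$ give two more.

Fix an order type $\oo$. The following properties are inherited from the $\oo_\tau$. The set $\oo^{-1}(0)$ is a subgroup with torsion-free quotient, and $\oo$ is constant on its cosets. Thus
\[
\Lambda=\Z^k/\oo^{-1}(0)\cong\Z^r,\qquad1\le r\le k.
\]
The relation $m\prec m'\iff\oo(m'-m)=1$ is a translation-invariant total order on $\Lambda$. The images $e_1,\dots,e_k$ of the unit vectors of $\Z^k$ are positive.

Fix a basis $f_1,\dots,f_r$ of $\Lambda$ and an integer $N\ge2$. In this basis put
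\[
F=\{0,\dots,N-1\}^r=\{m_1\prec\dots\prec m_q\},\qquad F^\circ=\{m\in F:m-e_i\in F\text{ for all }i\}.
\]
Then $q=N^r$, and $\epsilon_N=1-|F^\circ|/q$ tends to $0$ as $N\to\infty$.

Suppose that $\oo_{\tau^j}\to\oo$. Since $\oo^{-1}(0)$ is finitely generated, for large $j$ the map $m\mapsto m\cdot\tau^j$ defines a homomorphism $\lambda_j:\Lambda\to\R$. It satisfies $\lambda_j(e_i)=\tau^j_i$, and for large $j$ it is strictly increasing on $F$. We consider only such $j$.

\begin{lemma}[Towers]\label{tiles}
If $\oo_{\tau^j}\to\oo$, there are open sets $E_j\subset\R$ such that the sets $E_j+\lambda_j(m)$, $m\in F$, are pairwise disjoint, and $\mathbf 1_{E_j}\to1/q$ weakly$^*$ in $L^\infty(\R)$.
\end{lemma}

\begin{proof}
Consider the curve $x\mapsto(x\lambda_j(f_l))_{l\le r}$ in $\mathbb T^r=\R^r/\Z^r$. As $x\to+\infty$ it has a limiting distribution, whose Fourier coefficient at $m$ is $\mathbf 1_{\{\lambda_j(m)=0\}}$. For $m\ne0$ this coefficient vanishes when $j$ is large. Hence these distributions tend to Haar measure. So, for large $j$, the curve visits any given nonempty open set at arbitrarily large $x$.

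We can therefore choose $x^j_1\ge j$ and $x^j_{i+1}\ge jx^j_i$ such that $x_i^j\lambda_j(f_l)\to\mathbf 1_{\{i=l\}}/N$ modulo $1$. Define the homomorphism $\psi_j:\R\to\mathbb T^r$ by $\psi_j(s)=(x^j_is)_{i\le r}$. Then
\[
\varepsilon_j=\max_{m\in F}\operatorname{dist}_\infty\big(\psi_j(\lambda_j(m)),m/N\big)\longrightarrow0 .
\]
Let $E_j=\psi_j^{-1}\big((\varepsilon_j,1/N-\varepsilon_j)^r\big)$. The map $\psi_j$ sends $E_j+\lambda_j(m)$ into $m/N+(0,1/N)^r$, and these boxes are disjoint.

Finally, $|m\cdot x^j|\to\infty$ for each nonzero $m\in\Z^r$. By Weyl's criterion, the image under $\psi_j$ of the uniform law on any bounded interval $I$ tends to Haar measure. Hence $\Leb(E_j\cap I)\to\Leb(I)/q$.
\end{proof}

Along a tower the two players play a finite game. Let $g_l:\Sigma\times\A^l\to\R$, $1\le l\le q'$, be continuous. At stage $l$ nature announces $a_l\in\Sigma$. The controller answers with $\xi_l\in\A$ and pays $g_l(a_l,\xi_{\le l})$. Set $U_{q'}=0$ and
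\begin{equation}\label{game}
U_{l-1}(\xi_{<l})=\max_{a\in\Sigma}\min_{\xi_l\in\A}\big\{g_l(a,\xi_{\le l})+U_l(\xi_{\le l})\big\}.
\end{equation}
The value of the game is $U_0$. Choose Borel maximizers $\mathsf a_l(\xi_{<l})$ and Borel minimizers $\mathsf u_l(a,\xi_{<l})$ in (\ref{game}). By telescoping, the total payment is at least $U_0$ whenever nature follows $\mathsf a$. It is at most $U_0$ whenever the controller follows $\mathsf u$. Raising each stage payment by at most $c\ge0$ raises the value by at most $q'c$.

The next lemma takes the place of the chattering lemma.

\begin{lemma}[Parallel play]\label{parallel}
Take finitely many such games, with payments $g_{i,l}$ and values $\val_i$. For each $i$, take a Borel set $D_i\subset\R$ and numbers $\theta_{i,1}<\theta_{i,2}<\cdots$, one for each stage. Suppose that the sets $D_i+\theta_{i,l}$ are pairwise disjoint and lie in $[t,T]$. Then
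\[
\inf_u\E\left[\sum_i\int_{D_i}\sum_lg_{i,l}\big(\ha_{s+\theta_{i,l}},u(s+\theta_{i,1}),\dots,u(s+\theta_{i,l})\big)\,ds\right]=\sum_i\Leb(D_i)\val_i .
\]
\end{lemma}

\begin{proof}
For $s\in D_i$ define, by induction on $l$,
\[
u(s+\theta_{i,l})=\mathsf u_{i,l}\big(\ha_{s+\theta_{i,l}},u(s+\theta_{i,1}),\dots,u(s+\theta_{i,l-1})\big).
\]
Put $u=u^\circ$ elsewhere. This control is progressively measurable, and each inner sum is at most $\val_i$ on every path.

Conversely, given $u$, put $a_{s+\theta_{i,l}}=\mathsf a_{i,l}\big(u(s+\theta_{i,1}),\dots,u(s+\theta_{i,l-1})\big)$ for $s\in D_i$, and let $a$ be constant elsewhere. The finitely many gaps $\theta_{i,l}-\theta_{i,l-1}$ are positive, so Lemma \ref{facts}$(iii)$ applies. Under the resulting law, almost surely, each inner sum is at least $\val_i$ for almost every $s\in D_i$.
\end{proof}

For $\xi\in\A^\Lambda$ write $\bxi_m=(\xi_m,\xi_{m-e_1},\dots,\xi_{m-e_k})$. Let $\mathcal G_\oo$ be the $\sigma$-algebra generated by the $\xi_m$ with $m\prec0$.

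\begin{definition}[Stationary relaxed control]
A stationary relaxed control of type $\oo$ is a translation-invariant probability measure $\nu$ on $\A^\Lambda$. These measures form a compact set $\mathcal R_\oo$. A predictor is a $\mathcal G_\oo$-measurable map $\pi:\A^\Lambda\to\Sigma$. If $g:\Sigma\times\A^{k+1}\to\R$ is continuous, and affine in its first variable, we set
\[
\mathcal H_\oo(g)=\inf_{\nu\in\mathcal R_\oo}\sup_\pi E^\nu\big[g(\pi,\bxi_0)\big].
\]
\end{definition}

Clearly $\mathcal H_\oo(0)=0$ and $\mathcal H_\oo(g)-\mathcal H_\oo(g')\le\max(g-g')$.

Let $\val_N(g)$ be the value of the following game with $q$ stages. The $l$-th move of the controller is $\xi_{m_l}$. The payment is $g(a_l,\bxi_{m_l})$ if $m_l\in F^\circ$, and $0$ otherwise. We now show that $\mathcal H_\oo(g)$ is the limiting payment per stage.

\begin{proposition}[Variational principle]\label{vp}
The infimum defining $\mathcal H_\oo(g)$ is attained, and
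\[
\big|\mathcal H_\oo(g)-\val_N(g)/q\big|\le\epsilon_N\|g\|_\infty .
\]
\end{proposition}

\begin{proof}
Every predictor is a limit in $L^1(\nu)$ of continuous predictors. To see this, approximate it by continuous functions of finitely many past coordinates and project onto the convex set $\Sigma$. So the supremum is lower semicontinuous in $\nu$, and the infimum is attained.

Let $\nu\in\mathcal R_\oo$, and let nature follow $\mathsf a$ against moves drawn from $\nu$. After translation by $m_l$, the function $\mathsf a_l$ is a predictor. Hence $\val_N(g)\le|F^\circ|\sup_\pi E^\nu[g(\pi,\bxi_0)]$. This gives $\val_N(g)/q\le\mathcal H_\oo(g)+\epsilon_N\|g\|_\infty$.

For the other inequality, apply the minimax theorem to (\ref{game}). Since $g_l$ is affine in $a$, there are Borel probability kernels $\kappa_l(d\xi_l\,|\,\xi_{<l})$ such that
\begin{equation}\label{mixed}
\int\big\{g_l(a,\xi_{\le l})+U_l(\xi_{\le l})\big\}\,\kappa_l(d\xi_l\,|\,\xi_{<l})\le U_{l-1}(\xi_{<l})\qquad\text{for all }a\in\Sigma .
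\end{equation}
They define a law on $\A^F$. Put independent copies of it on the cubes $F+Nm$, $m\in\Lambda$, to obtain a field $\zeta$. Let $S$ be uniform on $F$ and independent of $\zeta$. The law $\nu$ of $\xi=\zeta_{\cdot+S}$ belongs to $\mathcal R_\oo$.

Let $\pi$ be a predictor. On $\{S=m_l\}$, the variable $\pi(\xi)$ is a function of $\zeta_{m_1},\dots,\zeta_{m_{l-1}}$ and of the field outside $F$. The latter is independent of $\zeta|_F$. By (\ref{mixed}), with $U_l$ evaluated on $\zeta|_F$,
\[
E\big[g(\pi(\xi),\bxi_0)\,\big|\,S=m_l\big]\le E[U_{l-1}-U_l]+\|g\|_\infty\mathbf 1_{\{m_l\notin F^\circ\}}.
\]
Averaging over $l$ gives $\mathcal H_\oo(g)\le\val_N(g)/q+\epsilon_N\|g\|_\infty$.
\end{proof}

\section{Approximation and convergence of the optimal costs}\label{sec:4}

We begin with auxiliary problems of short memory. For them it suffices to prove convergence for payments that do not involve the state. Put
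\begin{equation}\label{g}
g_{t,y,p,M}(a,w)=\mathcal L+p\cdot b+\tr\Big[a\big(p\cdot\gamma+\tfrac12\sigma^*M\sigma\big)\Big],
\end{equation}
where the coefficients are evaluated at $(t,y,w)$. Let $\mathcal K$ be the class of continuous functions $v(t,y)$ that are Lipschitz in $y$ uniformly in $t$, equal $\Psi$ at the final time, and for which $v-\Psi$ is bounded.

\begin{lemma}[Stability]\label{stab}
Consider auxiliary problems with the same data and the same $\ell$, but with readouts $w^j_u$ such that $\bar\delta^j\to0$. Suppose that, for all $T_0\le t<t'\le T_1$ and all $g:\Sigma\times\W\to\R$ affine in $a$,
\begin{equation}\label{cell}
\inf_u\E\left[\int_t^{t'}g(\ha_s,w^j_u(s))\,ds\right]\longrightarrow\sum_ih_i(g)\int_t^{t'}\rho_i(s)\,ds .
\end{equation}
Here the controls start at $t$, the sum is finite, the $\rho_i\ge0$ are bounded and measurable, $h_i(0)=0$, and $h_i(g)-h_i(g')\le C\max(g-g')^+$.

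Then the values $v^j(t,y,\upsilon)$ converge to a function $v(t,y)$ in $\mathcal K$, locally uniformly in $(t,y)$ and uniformly in $\upsilon$. If there is only one term and $\rho_1=1$, then $v$ is the unique viscosity solution in $\mathcal K$ of $\partial_tv+h_1(g_{t,y,Dv,D^2v})=0$.
\end{lemma}

\begin{proof}
Write $H_i(t,y,p,M)=h_i(g_{t,y,p,M})$. These functions are continuous, and $|H_i|\le C(1+|p|+\|M\|)$.

\emph{Step 1: compactness.} By Lemma \ref{dpp}, changing $\upsilon$ changes $v^j$ by at most $C\bar\delta^j$. Also $v^j$ is uniformly Lipschitz in $y$, and by (\ref{dp}) its increments in time are at most $C(|t-t'|^{1/2}+\bar\delta^j)$. So every subsequence has a further subsequence that converges locally uniformly to some $v\in\mathcal K$. The differences $v^j-v$ are uniformly bounded, and the laws of $Y(t+h)$ are tight. Hence, along that subsequence,
\begin{equation}\label{limdp}
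v(t,y)=\lim_j\;\inf_u\E\left[\int_t^{t+h}\mathcal L(s,Y,w^j_u)\,ds+v(t+h,Y(t+h))\right].
\end{equation}

\emph{Step 2: an inequality for jets.} Let $e$ be a continuous function of time. Let $(c,p,M)$ be a parabolic superjet of $v-e$ at an interior point $(t,y)$. We claim that, as $h\downarrow0$,
\begin{equation}\label{jet}
e(t)-e(t+h)\le hc+\sum_iH_i(t,y,p,M)\int_t^{t+h}\rho_i\,ds+o(h).
\end{equation}
Given $\varepsilon>0$, choose a smooth $\varphi$ with bounded derivatives of orders $1$ to $3$, with $\varphi(y)=0$, $D\varphi(y)=p$ and $D^2\varphi(y)=M+\varepsilon I$, such that for small $h$
\[
v(t+h,\cdot)-e(t+h)\le v(t,y)-e(t)+h(c+\varepsilon)+\varphi\qquad\text{everywhere}.
\]
This is possible because $v$ grows at most linearly. By It\^o's formula,
\[
E^\PP\left[\int_t^{t+h}\mathcal L\,ds+\varphi(Y(t+h))\right]=E^\PP\left[\int_t^{t+h}g_{t,y,p,M+\varepsilon I}(\ha_s,w^j_u(s))\,ds\right]+o(h),
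\]
uniformly in $\PP$, $u$ and $j$. Insert both relations in (\ref{limdp}) and use (\ref{cell}). Since $\varepsilon$ is arbitrary, (\ref{jet}) follows. The reverse inequality for subjets is proved in the same way.

\emph{Step 3: comparison.} Let $v,v'$ be two subsequential limits, with Lipschitz constant $C_0$. For $\alpha\ge1$ let $K=2C_0+3\alpha+3$. Let $C_K$ bound all $|H_i|$ on $\{|p|+\|M\|\le K\}$. Choose continuous functions $0\le\widetilde\rho_i\le\|\rho_i\|_\infty$ such that
\[
e(t):=C_K\int_t^{T_1}\sum_i|\rho_i-\widetilde\rho_i|\,ds\le1/\alpha ,
\]
and put $\widetilde H=\sum_i\widetilde\rho_i(t)H_i$. By (\ref{jet}), every superjet of $v-e$ satisfies
\[
c\ge-C(1+|p|+\|M\|),\qquad\text{and}\qquad c+\widetilde H\ge0\ \text{ if }\ |p|+\|M\|\le K .
\]
Likewise every subjet of $v'+e$ satisfies $c\le C(1+|p|+\|M\|)$, and $c+\widetilde H\le0$ in the same range.

Suppose that $v>v'$ somewhere. With $\varrho(y)=(1+|y|^2)^{1/2}$, maximize
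\[
v(t,y)-v'(t,y')-2e(t)-\frac\alpha2|y-y'|^2-\varepsilon\varrho(y)-\frac{\varsigma}{t-T_0}.
\]
Fix a small $\varsigma>0$. For all small $\varepsilon$ and large $\alpha$, the maximum exceeds a fixed positive number. At $t=T_1$ the function is at most $C_0^2/(2\alpha)$, so the maximum point is interior. At that point $p=\alpha(y-y')$ satisfies $|p|\le2C_0$.

The one-sided bounds on $c$ are the hypothesis of the parabolic theorem of sums \cite[Theorem 8.3]{CIL}, with time reversed. That theorem gives a limiting superjet $(c,p+\varepsilon D\varrho,M+\varepsilon D^2\varrho)$ of $v-e$ and a limiting subjet $(c',p,M')$ of $v'+e$, such that
\[
c'-c=\frac{\varsigma}{(t-T_0)^2},\qquad-3\alpha I\le\begin{pmatrix}M&0\\0&-M'\end{pmatrix}\le3\alpha\begin{pmatrix}I&-I\\-I&I\end{pmatrix}.
\]
Both jets lie strictly within the bound $K$. By the matrix inequality, $(A_1)$ and the assumption on the $h_i$,
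\[
\frac{\varsigma}{T^2}\le\widetilde H(t,y,p+\varepsilon D\varrho,M+\varepsilon D^2\varrho)-\widetilde H(t,y',p,M')\le C\big(\alpha|y-y'|^2+|y-y'|+\varepsilon\big).
\]
Here $C$ does not depend on $\alpha$ or $\varepsilon$. The right side is $O(1/\alpha+\varepsilon)$, a contradiction. By symmetry $v=v'$, so the whole sequence converges.

In the last case of the lemma, take $e=0$. Step 2 then says that $v$ is a viscosity solution, and Step 3 applies to any two viscosity solutions in $\mathcal K$.
\end{proof}

We can now identify the limit for vanishing delays.

\begin{theorem}\label{small}
Assume $(A_1)$ and $(A_2)$. Let $\tau^j\to0$ and $\oo_{\tau^j}\to\oo$. Then $V_{\tau^j}(t,\eta)\to v(t,\eta(0))$, uniformly for $t\in[0,T]$ and $\eta(0)$ in a bounded set. The function $v$ is the unique viscosity solution in $\mathcal K$ of
\[
\partial_tv+H_\oo(t,x,Dv,D^2v)=0,\qquad v(T,\cdot)=\Psi ,
\]
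where
\begin{equation}\label{H}
H_\oo(t,x,p,M)=\min_{\nu\in\mathcal R_\oo}E^\nu\Big[\mathcal L+p\cdot b+G\big(\sigma^*M\sigma+2E^\nu[\,p\cdot\gamma\,|\,\mathcal G_\oo]\big)\Big].
\end{equation}
The coefficients are evaluated at time $t$, at the states $(x,\dots,x)$ and at the controls $\bxi_0$.
\end{theorem}

\begin{proof}
Condition on $\mathcal G_\oo$ and select a maximizer in $G$ measurably. This shows that the right side of (\ref{H}) equals $\mathcal H_\oo(g_{t,x,p,M})$.

First let $\A$ be finite. By the standard estimate, replacing the delayed states by the current state changes the costs by at most $C|\tau^j|^{1/2}$. The bound does not depend on $\eta$, because the coefficients are bounded. We obtain auxiliary problems with $\W=\A^{k+1}$ and $w^j_u=\bu$.

To check (\ref{cell}), fix $N$ and take $E_j$ from Lemma \ref{tiles}. Let
\[
D_j=\{s\in E_j:s+\lambda_j(F)\subset[t,t')\},
\]
so that $\Leb(D_j)\to(t'-t)/q$. For $s\in D_j$ put $\xi_m=u(s+\lambda_j(m))$. Then $\bu(s+\lambda_j(m))=\bxi_m$ for $m\in F^\circ$. Lemma \ref{parallel} gives
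\[
\left|\inf_u\E\left[\int_t^{t'}g(\ha_s,\bu(s))\,ds\right]-\Leb(D_j)\val_N(g)\right|\le\|g\|_\infty\big(t'-t-|F^\circ|\Leb(D_j)\big).
\]
Let $j\to\infty$ and then $N\to\infty$. By Proposition \ref{vp}, (\ref{cell}) holds with $\rho_1=1$ and $h_1=\mathcal H_\oo$. Lemma \ref{stab} gives the result.

For compact $\A$, use the nets $\A_i$ of (\ref{net}). Applying the nearest-point map to each coordinate preserves stationarity, and a predictor for the projected field is a predictor for the original one. Hence $H_\oo^{\A_i}\to H_\oo$ locally uniformly. By (\ref{net}) and the stability of viscosity solutions, the values converge to a solution in $\mathcal K$. Uniqueness follows from Step 3 of Lemma \ref{stab}, which does not use finiteness.
\end{proof}

\begin{remark}
If $\Sigma$ is a single point, or if $\gamma$ is uncontrolled, the conditioning in (\ref{H}) has no effect. The limit then depends on the relations $\oo^{-1}(0)$ but not on the order.

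Suppose instead that $\A$ is a convex subset of a Euclidean space, that $b,\gamma$ are affine in $\bu$, and that $\mathcal L$ is convex in $\bu$. By Jensen's inequality, a constant field is optimal in (\ref{H}). The limit is then the same for all $\oo$.
\end{remark}

The following theorem is our main result.

\begin{theorem}\label{main}
Let $\tau^j\in(0,\infty)^k$ converge to $\tau^\infty\in[0,\infty)^k$.
\begin{description}
\item[$(i)$] Suppose that $\sign(m\cdot\tau^j)$ is eventually constant for every $m\in\Z^k$, that is, $\oo_{\tau^j}$ converges to an order type $\oo$. Then $V(\tau^j)$ converges for all data satisfying $(A_1)$ and $(A_2)$. The limit depends on the sequence only through $(\tau^\infty,\oo)$.
\item[$(ii)$] Suppose that $\Sigma$ has at least two points and that $T>2|\tau^\infty|$. If one of these signs is not eventually constant, then $V(\tau^j)$ diverges for some data satisfying $(A_1)$ and $(A_2)$, with $n=1$ and $\A$ finite.
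\end{description}
\end{theorem}

To prove $(i)$, we express the cost through occupation times of the histories played along the towers. On a short time interval, the part of each history that lies at a positive distance in the past is already fixed. The rest has vanishing memory, so Lemma \ref{stab} applies. We then proceed by induction over short intervals. To prove $(ii)$, we force the controller to use the same bit at times $s$ and $s+m\cdot\tau$.

\medskip
\begin{proof}[Proof of $(i)$]
By (\ref{net}) we may assume that $\A$ is finite. The last assertion follows from the first by interlacing two sequences.

\emph{Step 1: records.} Fix $N$ and take $E_j$ from Lemma \ref{tiles}. Let $\W=\bigsqcup_{l=0}^q\A^l$. For $s\in E_j$, define the \emph{record} at time $s+\lambda_j(m_l)$ by
\[
w^j_u\big(s+\lambda_j(m_l)\big)=\big(u(s+\lambda_j(m_1)),\dots,u(s+\lambda_j(m_l))\big)\in\A^l .
\]
At all other times the record is the empty word. This is a readout with at most $q^2$ delays. For $w\in\W$ put
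\[
O^w_t=\int_0^t\mathbf 1_{\{w^j_u(s)=w\}}\,ds,\qquad Q^w_t=\int_0^t\mathbf 1_{\{w^j_u(s)=w\}}\,\ha_s\,ds,\qquad Z=\big(B,(O^w,Q^w)_{w\in\W}\big).
\]
Let $\mathcal Z_t$ be the space of continuous paths on $[0,t]$ that start at $0$ and take values in the same Euclidean space as $Z$, with the uniform norm. The laws of $Z$ are tight, uniformly in $j$, $u$ and $\PP$. Consider the statement
\begin{description}
\item[$(S_t)$] For every bounded continuous $\Xi$ on $\mathcal Z_t$, the numbers $\inf_u\E[\Xi(Z|_{[0,t]})]$ converge as $j\to\infty$.
\end{description}

We claim that it suffices to prove $(S_T)$ for every $N$. A record of length $l$ with $m_l\in F^\circ$ contains all entries of $\bu$, in positions that do not depend on $j$. So there is a map $\iota:\W\to\A^{k+1}$ such that $\bu(s)=\iota(w^j_u(s))$, except on a deterministic subset of $[0,T]$ whose measure tends to $T\epsilon_N$.

In (\ref{1.1}) and (\ref{1.2}), replace $\bu$ by $\iota(w^j_u)$ and the state delays by $\tau^\infty$. Then apply the Euler scheme on a fixed grid, freezing time and the states. The resulting cost is a continuous function, of at most linear growth, of the values of $Z$ on the grid. This function does not depend on $j$ or $u$. Truncate it to obtain a bounded $\Xi$. Given $\varepsilon>0$, take the grid fine and the truncation level high. The standard estimate gives
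\[
\limsup_j\Big|V(\tau^j)-\inf_u\E[\Xi(Z)]\Big|\le C\epsilon_N+\varepsilon ,
\]
with $C$ independent of $N$. Thus $(S_T)$, for every $N$, makes $V(\tau^j)$ a Cauchy sequence.

\emph{Step 2: the induction.} The numbers $\lambda_\infty(m_l)=\lim_j\lambda_j(m_l)$ are nondecreasing in $l$. Their level sets split $\{1,\dots,q\}$ into intervals, which we call \emph{clusters}. Let $\delta>0$ be smaller than every positive difference of these numbers. The statement $(S_0)$ is trivial. We show that $(S_t)$ implies $(S_{t'})$ when $t<t'\le\min(t+\delta,T)$.

For a smooth vector-valued function $\theta$, let $Y(s)=\int_0^s\theta\otimes dZ$. By integration by parts, $Y(s)$ is a continuous function on $\mathcal Z_s$. The functions $f(Y(t'))$, with $\theta$ arbitrary and $f$ bounded and Lipschitz, form an algebra that separates the points of $\mathcal Z_{t'}$. By tightness and the Stone--Weierstrass theorem, it suffices to treat $\Xi=f(Y(t'))$.

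This is an auxiliary problem on $[0,t']$ with state $Y$, readout $w_u^j$, no running cost and terminal cost $f$. Let $v^j$ be its value. By Lemma \ref{dpp},
\begin{equation}\label{step}
\inf_u\E\big[f(Y(t'))\big]=\inf_u\E\big[v^j(t,Y(t),u|_{<t})\big].
\end{equation}

\emph{Step 3: the continuation values converge.} Let $z\in\mathcal Z_t$, and let $\upsilon$ be a Borel control on $(-\infty,t)$ that equals $u^\circ$ at negative times. Call $(z,\upsilon)$ \emph{$j$-compatible} if the components $O^w$ of $z$ are the occupation times of the records $w^j_\upsilon$. Write $Y(t;z)$ for the value of $Y(t)$ on the path $z$. We prove the following claim.
\begin{quote}
Along any sequence of indices $j\to\infty$, if $(z_j,\upsilon_j)$ is $j$-compatible and $z_j$ converges, then $v^j(t,Y(t;z_j),\upsilon_j)$ converges.
\end{quote}

For each nonempty word $w$, the functions $\mathbf 1_{\{w^j_{\upsilon_j}=w\}}$ have a weak$^*$ limit $o_w$ on $(-\infty,t)$. On $[0,t)$ this holds because $z_j$ converges. At negative times it follows from Lemma \ref{tiles}.

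Consider a record of length $l$ at a time in $[t,t']$. By the choice of $\delta$, for large $j$ its entries outside the cluster of $l$ refer to times before $t$. Substitute the values of $\upsilon_j$ for all entries before $t$, and regard them as part of the time dependence of the map $R$. This gives readouts on $[t,t']$ whose delays are differences $\lambda_j(m_l)-\lambda_j(m_{l'})$ within one cluster. These delays tend to $0$. By Lemma \ref{stab}, it remains to check (\ref{cell}) on each interval $[t_1,t_2)\subset[t,t']$.

Let $\mathcal C=\{l+1,\dots,l'\}$ be a cluster and let $w\in\A^l$. Let $D^j_{\mathcal C,w}$ be the set of $s\in E_j$ such that
\[
s+\lambda_j(m_i)\in[t_1,t_2)\ \text{ for all }i\in\mathcal C,\qquad\big(\upsilon_j(s+\lambda_j(m_i))\big)_{i\le l}=w .
\]
The sets $D^j_{\mathcal C,w}+\lambda_j(m_i)$, over all $\mathcal C$, $w$ and $i\in\mathcal C$, are pairwise disjoint. By Lemma \ref{tiles}, they cover $[t_1,t_2)$ up to a set whose measure tends to $0$.

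If $l\ge1$, the second condition says that the record at $s+\lambda_j(m_l)$ is $w$. Hence $\Leb(D^j_{\mathcal C,w})\to\int_{t_1}^{t_2}\rho_{\mathcal C,w}\,ds$, where
\[
\rho_{\mathcal C,w}(s)=o_w\big(s-\lambda_\infty(m_{l+1})+\lambda_\infty(m_l)\big)\quad(l\ge1),\qquad\rho_{\mathcal C,w}=1/q\quad(l=0).
\]
Let $h_{\mathcal C,w}(g)$ be the value of the finite game with stages $i\in\mathcal C$ and payments $g(a_i,(w,\xi_{l+1},\dots,\xi_i))$. By Lemma \ref{parallel}, the left side of (\ref{cell}) equals
\[
\sum_{\mathcal C,w}\Leb(D^j_{\mathcal C,w})\,h_{\mathcal C,w}(g)+o(1).
\]
So (\ref{cell}) holds. The functions $h_{\mathcal C,w}$ have the required properties with $C=q$. This proves the claim.

\emph{Step 4: conclusion.} Let $\mathcal Z'\subset\mathcal Z_t$ be the set of limits of the sequences $z_j$ in the claim. By interlacing, the limit of the continuation values depends only on $z=\lim z_j$. Call it $\Xi'(z)$. A diagonal argument shows that $\mathcal Z'$ is closed and that $\Xi'$ is continuous on it. By Tietze's theorem, extend $\Xi'$ to a bounded continuous function on $\mathcal Z_t$.

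On each compact set of paths $z$, the difference $v^j(t,Y(t;z),\upsilon)-\Xi'(z)$ tends to $0$ uniformly over $j$-compatible pairs. Otherwise a convergent subsequence would contradict the definition of $\Xi'$. By tightness, the right side of (\ref{step}) equals $\inf_u\E[\Xi'(Z|_{[0,t]})]+o(1)$. This converges by $(S_t)$. Thus $(S_{t'})$ holds, and finitely many steps give $(S_T)$.
\end{proof}

\begin{proof}[Proof of $(ii)$]
After changing the sign of $m$ if necessary, we have $m\cdot\tau^j>0$ infinitely often and $m\cdot\tau^j\le0$ infinitely often. In particular $m\cdot\tau^\infty=0$.

Write $m\cdot\tau$ as a sum of $q=\sum_i|m_i|$ steps $\pm\tau_i$, ordered as follows. Put first the positive steps with $\tau_i^\infty=0$, and put last the negative steps with $\tau_i^\infty=0$. Order the middle steps by this rule, evaluated at $\tau^\infty$: take a positive step if one is left and the current sum is at most $|\tau^\infty|$, and otherwise take a negative step.

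Let $S_0=0,S_1,\dots,S_q=m\cdot\tau$ be the partial sums. At $\tau^\infty$ they lie in $[0,2|\tau^\infty|]$, and those strictly inside the middle part are positive. Hence, for $\tau\in(0,\infty)^k$ near $\tau^\infty$,
\begin{equation}\label{walk}
\min(0,S_q)\le S_l\le2|\tau^\infty|+q|\tau-\tau^\infty|_\infty\qquad\text{for all }l.
\end{equation}

Let $\A=\{-1,1\}^{q+1}$, with coordinates $u^0,\dots,u^q$, and let $u^\circ=(1,\dots,1)$. \emph{Link $l$} holds at time $s$ if
\[
u^l(s)=u^{l-1}(s-\tau_i)\ \text{ when step $l$ is }+\tau_i,\qquad u^{l-1}(s)=u^l(s-\tau_i)\ \text{ when it is }-\tau_i .
\]
At time $s+\max(S_{l-1},S_l)$, the link says that $u^l(s+S_l)=u^{l-1}(s+S_{l-1})$. Let $\mathcal L(\bu)$ be twice the number of broken links. Choose distinct $a^+,a^-\in\Sigma$ and an affine function $\phi$ with $\phi(a^\pm)=\pm1$. Take
\[
dX(s)=u^q(s)\,\phi(\ha_s)\,ds,\qquad\eta=0,\qquad\Psi(x)=x .
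\]
This has the form (\ref{1.1}), and the data do not depend on $\tau$.

Suppose that $S_q\le0$. Let $\zeta(s)=-1$ if $s\ge0$ and $\phi(\ha_s)>0$, and let $\zeta(s)=1$ otherwise. Put $u^l(s)=\zeta(s-S_l+S_q)$. By (\ref{walk}) this is a strict control, equal to $u^\circ$ at negative times. It breaks no link, and $X(T)\le0$. Thus $V(\tau)\le0$.

Suppose that $S_q>0$. Then all $S_l\ge0$. Put $T'=T-\max_lS_l$. Given $u$, Lemma \ref{facts}$(iii)$ provides a law under which $\ha_{s+S_q}=a^\pm$ according as $u^0(s)=\pm1$, for almost every $s\in[0,T')$, and $\ha=(a^++a^-)/2$ at almost all other times. Under this law the cost is almost surely at least
\[
\int_0^{T'}\Big(u^0(s)\,u^q(s+S_q)+2\sum_{l=1}^q\mathbf 1_{\{u^l(s+S_l)\ne u^{l-1}(s+S_{l-1})\}}\Big)ds .
\]
The integrand is at least $1$, so $V(\tau)\ge T'$.

Therefore $\liminf_jV(\tau^j)\le0<T-2|\tau^\infty|\le\limsup_jV(\tau^j)$.
\end{proof}

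\begin{corollary}
Assume $(A_1)$ and $(A_2)$. The function $V$ is continuous at every $\tau\in(0,\infty)^k$ with rationally independent coordinates. Its restriction to any set of delay vectors in $(0,\infty)^k$ with the same integer relations is continuous.

Now suppose that $\Sigma$ has at least two points, that $T>2|\tau|$, and that $m\cdot\tau=0$ for some nonzero $m\in\Z^k$. Then there are data such that, for $\tau'$ near $\tau$,
\[
V(\tau')\le0\ \text{ if }m\cdot\tau'\le0,\qquad V(\tau')\ge\tfrac12(T-2|\tau|)\ \text{ if }m\cdot\tau'>0 .
\]
\end{corollary}

\begin{proof}
In the first two cases, $\tau^j\to\tau$ implies $\oo_{\tau^j}\to\oo_\tau$. By Theorem \ref{main}$(i)$, the limit is the same as along the constant sequence. The last assertion was shown in the proof of Theorem \ref{main}$(ii)$.
\end{proof}

\section{Economics model}\label{sec:5}

At each time a planner places the capital $K$ in one sector $u(s)$ from a finite set $\A$. Production has lags $\tau_1,\dots,\tau_k$. Its rate $\Phi(\bu(s))$ depends on the sectors chosen at the successive stages. Each sector $i$ has its own noise $B^i$. Under each $\PP\in\mathcal P$,
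\[
\frac{dK_s}{K_s}=\Phi(\bu(s))\,ds+\sum_{i\in\A}\mathbf 1_{\{u(s)=i\}}\,dB^i_s,\qquad K_0=1 .
\]
The variances are unknown, but they satisfy a common bound:
\begin{equation}\label{Sigma}
\Sigma=\Big\{\operatorname{diag}(a_i)_{i\in\A}:\ a_i\ge1,\ \sum_{i\in\A}e^{a_i/2}\le e^\kappa\Big\}.
\end{equation}
With $\osc\Phi=\max\Phi-\min\Phi$, we assume that
\begin{equation}\label{kappa}
\kappa\ge\tfrac12+\log|\A|+(k+1)\osc\Phi .
\end{equation}

\subsection{Optimization problem}

The planner maximizes the worst-case growth rate,
\[
\Gamma(\tau)=\frac1T\sup_u\inf_{\PP\in\mathcal P}E^\PP[\log K_T].
\]

\begin{proposition}\label{growth}
Assume (\ref{Sigma}) and (\ref{kappa}). If $\tau^j\to0$ and $\oo_{\tau^j}\to\oo$, then $\Gamma(\tau^j)\to\mathsf p-\kappa$, where
\[
\mathsf p=\lim_{N\to\infty}\frac1q\log\sum_{\xi\in\A^F}\exp\sum_{m\in F^\circ}\Phi(\bxi_m)
\]
is the pressure of the interaction $\Phi$ on the lattice $\Lambda$.
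\end{proposition}

\begin{proof}
By It\^o's formula, $E^\PP[-\log K_T]=E^\PP\int_0^Tg(\ha_s,\bu(s))\,ds$, where $g(a,\bu)=\frac12a_{u_0}-\Phi(\bu)$ and $u_0$ is the first entry of $\bu$. This is problem (\ref{1.2}) with $dX=g(\ha_s,\bu(s))\,ds$, $\mathcal L=0$ and $\Psi(x)=x$. The limit equation has the solution $x+(T-t)\mathcal H_\oo(g)$. By Theorem \ref{small}, $\Gamma(\tau^j)\to-\mathcal H_\oo(g)$.

For numbers $(c_i)_{i\in\A}$ with $\osc c\le(k+1)\osc\Phi$, we have
\begin{equation}\label{soft}
\max_{a\in\Sigma}\min_{i\in\A}\Big(\frac{a_i}2+c_i\Big)=\kappa-\log\sum_ie^{-c_i}.
\end{equation}
Indeed, if the minimum equals $\mu$, then $e^\mu\sum_ie^{-c_i}\le e^\kappa$. Equality holds for $a_i/2=\kappa-c_i-\log\sum_{i'}e^{-c_{i'}}$. This choice belongs to $\Sigma$ by (\ref{kappa}).

Put $\Phi_l=\Phi(\bxi_{m_l})$ if $m_l\in F^\circ$, and $\Phi_l=0$ otherwise. Consider the game with stage payments $\frac12a_{\xi_{m_l}}-\Phi_l$. Its value differs from $\val_N(g)$ by $O(q\epsilon_N)$. Each coordinate of $\xi$ occurs in at most $k+1$ of the $\Phi_l$. So (\ref{soft}) applies at every stage of (\ref{game}), and backward induction gives
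\[
U_l=(q-l)\kappa-\log\sum_{\xi_{m_{l+1}},\dots,\xi_{m_q}}\exp\sum_{i>l}\Phi_i .
\]
Take $l=0$, divide by $q$ and use Proposition \ref{vp}. We obtain $\mathcal H_\oo(g)=\kappa-\mathsf p$.
\end{proof}

\subsection{Two production lags}

Take $\A=\{-1,1\}$, $k=2$ and $\kappa=14$, with
\[
\Phi(\bu(s))=\beta\,u(s)\big(u(s-\tau_1)+u(s-\tau_2)\big),\qquad0<\beta\le1 .
\]
The parameter $\beta$ is the gain from using the same sector at successive stages. Doing so also makes the planner predictable.

Let $\tau\to0$ through pairs with irrational ratio. Every limiting order type has $\Lambda=\Z^2$, and $\mathsf p$ is the pressure of the Ising model on the square lattice. By compactness of the set of order types and Onsager's formula \cite{Onsager},
\[
\Gamma(\tau)\longrightarrow\log2-\kappa+\frac1{8\pi^2}\int_0^{2\pi}\!\!\int_0^{2\pi}\log\big[\cosh^22\beta-\sinh2\beta\,(\cos\theta_1+\cos\theta_2)\big]\,d\theta_1d\theta_2 .
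\]
The limiting growth rate therefore has a phase transition. It is not of class $C^2$ at $\beta=\frac12\log(1+\sqrt2)$.

If instead $\tau_1/\tau_2$ is a fixed rational number, then $\Lambda=\Z$ and the interaction has finite range. In this case $e^{\mathsf p}$ is the Perron eigenvalue of a primitive transfer matrix, so the limit is analytic in $\beta$. For $\tau_1=\tau_2$, which is the case of a single delay,
\begin{equation}\label{one}
\Gamma(\tau)\longrightarrow\log2-\kappa+\log\cosh2\beta .
\end{equation}

Finally, we compare (\ref{one}) with the relaxation of \cite{KE}. There the coefficients of $ds$ and $d\langle B\rangle$ are averaged against a measure on the current and delayed controls. Give mass $1/2$ to each of the two constant tuples. The resulting growth rate is
\[
2\beta-\max_{a\in\Sigma}\frac{a_1+a_{-1}}4=\log2-\kappa+2\beta ,
\]
which is strictly larger than the limit in (\ref{one}). So the strict and relaxed optimal values differ for all small delays.

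On $[\tau_1,T]$, this relaxed control is a limit of rapidly oscillating $\tau_1$-periodic strict controls. The gap therefore remains if the relaxed controls are restricted to limits of strict ones. Its cause is that nature can predict these oscillations from their past, which is what the conditional expectation in (\ref{H}) records.

\end{document}
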